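# On the gain of the quadratic assignment bound for graph bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lower bound on graph bandwidth was derived from the Zhao–Karisch–Rendl–Wolkowicz relaxation of the quadratic assignment problem in [E. de Klerk, M. E.-Nagy and R. Sotirov, *Optimization Methods and Software*, 28(3):485–500, 2013]. We determine, up to lower order factors, how much this bound (without fixed vertices) can gain over the semidefinite bound of Blum, Konjevod, Ravi and Vempala. It is never smaller. On graphs of maximum degree $\Delta$ it is larger by a factor of at most $\sqrt{\log\Delta}\,(\log\log\Delta)^{O(1)}$, so the gain is bounded when the degree is bounded. We also construct graphs on which the gain is $\Omega(\sqrt{\log\Delta})$.

**Keywords:** Graph bandwidth, semidefinite programming, quadratic assignment problem, spreading constraints

## 1 Introduction

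Let $G=(V,E)$ be a simple graph with $n$ vertices, at least one edge, and maximum degree $\Delta$. Its bandwidth is

$$\mathrm{bw}(G)=\min_\phi\max_{uw\in E}|\phi(u)-\phi(w)|,$$

where $\phi$ runs over the bijections from $V$ to $\{1,\dots,n\}$. Approximating it within any constant factor is NP-hard [4].

Blum et al. [1] gave a semidefinite programming (SDP) relaxation with a matrix variable of order $n$, and with it a lower bound $\mathrm{bw}_{BKRV}$. The $O(\log^3n\sqrt{\log\log n})$-approximation algorithm of Dunagan and Vempala [5] rests on this relaxation. De Klerk, E.-Nagy and Sotirov [11] instead applied the relaxation of the quadratic assignment problem (QAP) by Zhao et al. [16], which has order $n^2$. They obtained a bound $\mathrm{bw}_{ZKRW}$ and, by fixing the label of one vertex, a bound $\mathrm{bw}_{dKS}\ge\mathrm{bw}_{ZKRW}$. In their experiments $\mathrm{bw}_{ZKRW}$ was between one and two times $\mathrm{bw}_{BKRV}$. Cheaper bounds based on partitions were developed later in [3, 14].

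To our knowledge, the two relaxations have been compared directly only by computation. Rounding algorithms compare them through $\mathrm{bw}(G)$ and lose a power of $\log n$. The closest earlier construction of feasible points that we know is by Gutekunst and Williamson [8], for highly symmetric instances of the traveling salesman problem.

### Main results and outline

**Theorem 1** *There is an absolute constant $C$ such that for every graph $G$ with an edge, and $\Lambda=\ln(\Delta+16)$,*

$$\mathrm{bw}_{BKRV}(G)\le \mathrm{bw}_{ZKRW}(G)\le C\sqrt\Lambda\,(\ln\Lambda)^C\,\mathrm{bw}_{BKRV}(G).$$

**Theorem 2** *For every integer $m\ge3$ there is a graph with $n=m^{m^2}$ and $\Delta\le e^{5m^2}$ for which $\mathrm{bw}_{ZKRW}\ge (m/18)\,\mathrm{bw}_{BKRV}$.*

Hence the largest gain is $(\log\Delta)^{1/2+o(1)}$ over graphs of maximum degree at most $\Delta$. Over graphs with at most $n$ vertices it is $(\log n)^{1/2+o(1)}$. For the minimum 2-sum problem with nonnegative weights, the corresponding two relaxations agree within an absolute constant factor (Corollary 10). We do not prove an upper bound on $\mathrm{bw}_{dKS}$.

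The relaxations are described in Section 2. The first inequality of Theorem 1 and Theorem 2 are proved in Section 3.

For the second inequality we lift an arbitrary solution of the small SDP to the large one. A Gaussian projection of the solution stretches pairs by the right amount, but a vertex may collide with order $\log n$ others. In Section 4 we remove the collisions one frequency at a time. In Section 5 we show that this preserves nonnegativity.

### Notation

We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^T$ and $\Pi=I-J/n$. For matrices, $\le$ and $|\cdot|$ are entrywise, $\preceq$ is the positive semidefinite (PSD) order, $\|\cdot\|$ is the operator norm, and $\circ$ is the entrywise product. By the Schur product theorem, $\pm P\preceq P'$ and $\pm Q\preceq Q'$ imply $\pm P\circ Q\preceq P'\circ Q'$.

The Fourier transform is $\hat g(\theta)=\int g(t)e^{-\mathrm i\theta t}dt$. Residues modulo $n$ are represented in $(-n/2,n/2]$. The letters $c,C$ denote positive absolute constants that may change from line to line.

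## 2 The SDP relaxations

### 2.1 The spreading relaxation

Consider vectors $x_u$ $(u\in V)$ that satisfy the *spreading constraints*

$$\frac1{|S|}\sum_{w\in S}\|x_u-x_w\|^2\ge\frac{(|S|+1)(|S|+2)}{12},\qquad \emptyset\ne S\subseteq V\setminus\{u\}.\tag{1}$$

Let $\beta$ be the minimum of $\max_{uw\in E}\|x_u-x_w\|^2$ subject to (1), $\|x_u\|=n$ and $\langle x_u,x_w\rangle\ge0$ for all $u,w$. Then $\mathrm{bw}_{BKRV}=\lceil 3\sqrt\beta/\pi\rceil$, with the constant due to Povh [12].

By (1), a ball of radius $r$ about any $x_u$ contains at most $\max\{1,4r\}$ of the vectors.

### 2.2 The QAP relaxation

The feasible set $\mathcal Y$ consists of the nonnegative PSD matrices $Y$, indexed by pairs of a label $i$ and a vertex $u$, such that

$$\sum_iY_{iu,iu}=\sum_uY_{iu,iu}=1,\qquad Y_{iu,ju}=Y_{iu,iw}=0\ \ (i\ne j,\ u\ne w),\qquad \langle J,Y\rangle=n^2 .$$

Write $Y_{iu,jw}=\langle v_{iu},v_{jw}\rangle$. The $n$ unit vectors $\sum_iv_{iu}$ have a sum of norm $n$, so they all equal one vector $v_0$. Likewise $\sum_uv_{iu}=v_0$. This gives the known identities [13]

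$$\sum_jY_{iu,jw}=\sum_wY_{iu,jw}=Y_{iu,iu}.\tag{2}$$

Thus $Y$ assigns to each pair $u,w$ a probability distribution on pairs of labels. The bound $\mathrm{bw}_{ZKRW}$ of [11] is therefore the least integer $b$ for which some $Y\in\mathcal Y$ satisfies

$$Y_{iu,jw}=0\quad\text{whenever } uw\in E,\ |i-j|>b.\tag{3}$$

### 2.3 Cyclic solutions

A *cyclic solution* is a family of nonnegative symmetric matrices $X_t=X_{-t}$ $(t\in\mathbb Z_n)$, indexed by $V$, with

$$X_0=I,\qquad\sum_tX_t=J,\qquad \hat X(\theta):=\sum_t\cos(\theta t)X_t\succeq0\quad\text{for }\theta\in\Theta:=\tfrac{2\pi}n\mathbb Z .$$

These are the feasible points of the relaxation of cyclic bandwidth in [11, Section 5.2], with $t$ and $-t$ kept separate.

**Lemma 3** *A cyclic solution yields $Y\in\mathcal Y$ such that, for all $u,w$ and every nondecreasing function $g$,*

$$\sum_{i,j}g(|i-j|)Y_{iu,jw}\le\sum_tg(2|t|)X_t(u,w).$$

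*Proof.* Let $t_1,\dots,t_n$ list $\mathbb Z_n$ in the order $0,1,-1,2,-2,\dots$. Then $|i-j|\le2|t_i-t_j|$. Put $Y_{iu,jw}=X_{t_i-t_j}(u,w)/n$. The Fourier transform block-diagonalizes $Y$ into the blocks $\hat X(\theta)/n$, so $Y\succeq0$. The other conditions are immediate. ■

## 3 Lower bounds on the gain

### 3.1 Domination

Let $Y\in\mathcal Y$ satisfy (3). As in [1, 12], place the labels on an arc: $a_i=n(\cos\frac{\pi i}{3n},\sin\frac{\pi i}{3n})$. Then $\langle a_i,a_j\rangle\ge0$ and $|i-j|\le\|a_i-a_j\|\le\frac\pi3|i-j|$.

The vectors $x_u=\sum_ia_i\otimes v_{iu}$ have norm $n$ and nonnegative inner products, and

$$\|x_u-x_w\|^2=\sum_{i,j}Y_{iu,jw}\|a_i-a_j\|^2 .$$

On an edge this is at most $(\pi b/3)^2$.

To check (1), fix $u$, $S$, and a label $i$ with $Y_{iu,iu}>0$. By (2), the numbers $c_j=\sum_{w\in S}Y_{iu,jw}/Y_{iu,iu}$ lie in $[0,1]$ and sum to $s=|S|$, and $c_i=0$. So $\sum_jc_j(i-j)^2$ is at least the sum of the first $s$ terms of $1,1,4,4,9,9,\dots$. That sum equals $s(s+1)(s+2)/12$ for even $s$, and by convexity is at least this for odd $s$. Averaging over $i$ gives (1).

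Hence $\mathrm{bw}_{BKRV}\le\mathrm{bw}_{ZKRW}$.

### 3.2 Discrete tori

Let $k=m^2$, and let $V=(\frac1m\mathbb Z/\mathbb Z)^k$, a subset of the flat torus $(\mathbb R/\mathbb Z)^k$. Join distinct points at distance at most 2. Then

$$\Delta\le|\{y\in\mathbb Z^k:\|y\|^2\le4k\}|\le e^{4k}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^k\le e^{5k}.$$

**The spreading bound.** Put $z_u=k^{-1/2}(\cos2\pi u_j,\sin2\pi u_j)_{j\le k}$ and $x_u=\frac n{\sqrt2}(1,z_u)$. The $x_u$ have norm $n$ and nonnegative inner products. The quantity $\|x_u-x_w\|^2=n^2(1-\langle z_u,z_w\rangle)$ is at least $8n^2/k^2$ for $u\neq w$, and at most $8\pi^2n^2/k$ on edges.

The right side of (1) is at most $|S|^2/2$, so (1) holds if $|S|\le4n/k$. For larger $S$, use $\sum_w\langle z_u,z_w\rangle^2=n/(2k)$. By Cauchy–Schwarz, the mean of $\langle z_u,z_w\rangle$ over $S$ is less than $1/2$, and (1) holds again. Thus $\mathrm{bw}_{BKRV}\le9n/m$.

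**The QAP bound.** We combine the separation argument of [9, 10] with the wave equation, which is used for distances between sets in [7].

The operator $\mathcal W=\int_0^1\cos(t\sqrt{-\nabla^2})\,dt$ on the torus fixes constants. It multiplies the character of frequency $y\in\mathbb Z^k\setminus\{0\}$ by $\sin(2\pi\|y\|)/(2\pi\|y\|)$. Waves travel at unit speed [2], so $\mathcal Wg$ is supported within distance 1 of the support of $g$.

Let $Q_u$ be the cube of side $1/m$ centred at $u$; its diameter is 1. Put $\tilde A(u,w)=n\langle1_{Q_u},\mathcal W1_{Q_w}\rangle$. This matrix is supported on the edges and the diagonal, and $\|\tilde A-J/n\|\le1/6$.

Let $Y\in\mathcal Y$ satisfy (3) with $b<n$, and put

$$s=\lfloor(n-b)/2\rfloor,\qquad f_u=\sum_{i\le s}v_{iu},\qquad g_u=\sum_{i>n-s}v_{iu}.$$

Then $\langle f_u,g_w\rangle=0$ on the support of $\tilde A$. Also $\sum_uf_u=\sum_ug_u=sv_0$ and $\sum_u\|f_u\|^2=\sum_u\|g_u\|^2=s$. Therefore

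$$0=\sum_{u,w}\tilde A(u,w)\langle f_u,g_w\rangle\ge \frac{s^2}n-\frac s6 .$$

So $s\le n/6$ and $b\ge n-2s-1\ge n/2$. This proves Theorem 2.

## 4 Kernels with zero row sums

### 4.1 Parameters and Gaussian kernels

Fix vectors $x_u$ satisfying (1) and an even integer $q\ge q_0$. Set

$$T=16q^3,\qquad L=\ln T,\qquad\alpha=1/L,\qquad\varepsilon=L^{-C_0},\qquad\sigma_0=2/n .$$

Here $C_0$ and $q_0$ are sufficiently large absolute constants. Until the end of Section 5.2, the constants $c,C$ do not depend on them, and we assume $n\ge2/\varepsilon$. We write $a\lesssim b$ for $a\le L^Cb$, and $P\precsim Q$ for $P\preceq L^CQ$.

Let $d_0(u,w)=4\|x_u-x_w\|/\varepsilon$. Define, entrywise,

$$H=\int_0^\infty\frac{2e^{-sd_0^2/n^2}}{(1+s)^3}\,ds,\qquad d^2=d_0^2+n^2(1-H),\qquad U^0_a=e^{-a^2d_0^2},\qquad U_a=e^{-a^2d^2}.$$

Gaussian kernel matrices of distinct Euclidean points are positive definite [15]. So $H$ is PSD with unit diagonal, $d$ is a Euclidean metric, and $U_a\succ0$ for $a>0$. Also $d_0\le d\le\sqrt2d_0$, and hence

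$$|\{w:d(u,w)\le r\}|\le\max\{1,\varepsilon r\}.\tag{4}$$

For $\xi>0$ let $\omega(\xi)=\min\{1,\xi^{-2q}\}$. Let $\nu$ be the probability density proportional to $\min\{T\xi,1\}\,\omega(\xi)$. Put

$$f(r)=\int_0^\infty e^{-\xi^2r^2}\nu(\xi)\,d\xi,\qquad F_\sigma=f(\sigma d)=\int_0^\infty U_{\sigma\xi}\,\nu(\xi)\,d\xi .$$

We have

$$\frac c{(1+r)(1+r/T)}\le f(r)\le\frac C{(1+r)(1+r/T)},\qquad1-f(r)\le Cr^2.\tag{5}$$

For the lower bound, integrate over $\xi\le\min\{1,1/r\}$. For the upper bound, use $\nu\le2\min\{T\xi,1\}$.

For $\sigma\ge\sigma_0$ put

$$R_\sigma=\min\{n,T/\sigma\},\qquad\Omega_\sigma=\int_0^\infty U_{\sigma\xi}\,\omega(\xi)\,d\xi+\frac J{\sigma R_\sigma}.$$

Since $\nu\le2\omega$ and $\int_\xi^\infty\nu(x)\,dx/x\le CL\omega(\xi)$,

$$F_\sigma\preceq2\Omega_\sigma,\qquad\int_0^\sigma F_\tau\,d\tau\precsim\sigma\Omega_\sigma.\tag{6}$$

Let $\eta$ be the density of a sum of $2q$ independent variables, each uniform on $[-\frac1{4q},\frac1{4q}]$. Then

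$$|\hat\eta(k)|\le\min\{1,4q/|k|\}^{2q}\le e\,(1+|k|/T)^{-2q}.$$

Fix a nonzero, smooth, even function $\psi_0\ge0$ supported in $\frac32\le|x|\le\frac52$. Let $\psi$ be the multiple of $\psi_0*\eta$ with $\int_0^\infty\psi(x)\,dx/x=1$. It is supported in $1\le|x|\le3$. By Poisson summation,

$$W_\sigma(t):=\frac1{n\sigma}\sum_{\theta\in\Theta}\psi(\theta/\sigma)e^{\mathrm i\theta t}=\frac1{2\pi}\sum_{j\in\mathbb Z}\hat\psi(\sigma(t+jn)).$$

This vanishes for $\sigma\le\sigma_0$. For $\sigma\ge\sigma_0$ and $|t|\le n/2$, the two expressions give

$$|W_\sigma(t)-W_\sigma(0)|\le C\sigma^2t^2,\qquad|W_\sigma(t)|\le\frac{C\min\{1,4q/(\sigma|t|)\}^{2q}}{(1+\sigma|t|)^2}.\tag{7}$$

Finally, let $\kappa(\sigma)=W_\sigma(0)+e^{-n\sigma}/8$. We have $0\le W_\sigma(0)\le C$ and $|W_\sigma(0)-\hat\psi(0)/2\pi|\le C(n\sigma)^{-2}$. Hence $c\le\kappa\le C$.

### 4.2 A cutoff

**Lemma 4** *For $\sigma\ge\sigma_0$ there is a symmetric matrix $P_\sigma$ with unit diagonal, piecewise continuous in $\sigma$, such that*

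$$|J-P_\sigma|\le Ce^{-R_\sigma^2/d^2},\qquad|P_\sigma|\le C(1+d/R_\sigma)^{-2},$$

*and $\pm Q\preceq\Omega_\sigma$ implies $\pm P_\sigma\circ Q\preceq CF_\sigma$.*

*Proof.* Fix a smooth, even, compactly supported function $\chi_0$ that equals 1 on $[-3,3]$ and has integral zero. Then $\chi=\chi_0*\eta$ equals 1 on $[-2,2]$, and

$$|\hat\chi(k)|\le Ck(1+k)^{-6}(1+k/T)^{-2q}\qquad(k\ge0).$$

With $N$ standard normal, put

$$p(r)=\mathbb E\,\chi(\sqrt2\,rN)=\frac1\pi\int_0^\infty\hat\chi(k)e^{-k^2r^2}dk .$$

The first form gives $|1-p(r)|\le Ce^{-1/r^2}$, and the second gives $|p(r)|\le C(1+r)^{-2}$. Let $P_\sigma=p(d/R_\sigma)$ if $\sigma\ge T/n$, and $P_\sigma=p(d_0/n)$ otherwise. Only the last claim of the lemma remains.

*Case (i): $\sigma\ge T/n$.* Here $\pm P_\sigma\preceq P':=\int_0^\infty U_{\sigma y}\,T|\hat\chi(Ty)|\,dy$. Using $U_a\circ U_b=U_{\sqrt{a^2+b^2}}$ and polar coordinates, we get $P'\circ\Omega_\sigma=\int_0^\infty U_{\sigma x}\,g(x)\,dx$, where

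$$g(x)=|\hat\chi(Tx)|+Tx\int_0^{\pi/2}\omega(x\cos\vartheta)\,|\hat\chi(Tx\sin\vartheta)|\,d\vartheta .$$

Since $\omega(x\cos\vartheta)\le\omega(x)(1+x\sin\vartheta)^{2q}$,

$$g(x)\le C\omega(x)\Big(\min\{Tx,1\}+\int_0^{\pi/2}\frac{Tx\,d\vartheta}{(1+Tx\sin\vartheta)^2}\Big)\le C\nu(x).$$

*Case (ii): $2\le n\sigma<T$.* We have $H=\int_0^\infty4k(1+k^2)^{-3}U^0_{k/n}\,dk$, so $\pm P_\sigma\preceq CH$. The convolution of the density $2(1+s)^{-3}$ with itself is at most 16 times that density, so $H\circ H\preceq16H$. Moreover,

$$U_{k/n}=e^{-k^2}\,U^0_{k/n}\circ\sum_{j\ge0}\frac{k^{2j}}{j!}H^{\circ j}.\tag{8}$$

It follows that

$$H\circ U_{k/n}\preceq17\,U_{k/n}\quad(k\ge1),\qquad H\circ U_{k/n}\preceq e^{16}H\circ U^0_{k/n}\preceq CH\quad(0\le k\le1).$$

Next we claim that $H\preceq C\int_0^2kU_{k/n}\,dk$. For the part of $H$ with $s=k^2\le4$, use $U^0_{k/n}\preceq e^4U_{k/n}$, which follows from (8). For every $k\in[1,2]$, the part with $s\ge4$ is $\preceq U^0_{k/n}\circ H\preceq e^4U_{k/n}$. Averaging over these $k$ proves the claim.

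Splitting $\Omega_\sigma$ at $\xi=1/(n\sigma)$ now gives

$$H\circ\Omega_\sigma\preceq17\int_{1/(n\sigma)}^\infty U_{\sigma\xi}\,\omega(\xi)\,d\xi+C\int_0^{2/(n\sigma)}n\sigma\xi\,U_{\sigma\xi}\,d\xi\preceq CF_\sigma .\qquad■$$

### 4.3 Positivity of resolvents

For symmetric $Z$, let $\|Z\|_\sigma$ be the least $\gamma$ with $|Z|\le\gamma F_\sigma$ and $\pm Z\preceq\gamma F_\sigma$. This is a norm. Call $\Gamma$ *admissible at* $\sigma\in[\sigma_0,\varepsilon]$ if

$$\Gamma=\int_0^\sigma\kappa(\tau)Z_\tau\,d\tau\qquad\text{with }\|Z_\tau-F_\tau\|_\tau\le\tfrac12 .$$

Fix such a matrix; it is PSD. Put $D=1+\sigma d$. By (4) and (5),

$$\frac\sigma D\lesssim\Gamma\lesssim\frac\sigma D,\qquad\sigma\,|\{a:D(u,a)\le r\}|\le\varepsilon r\quad(r\ge1).\tag{9}$$

We also have

$$\Big|\frac{\Gamma(v,w)}{\Gamma(u,w)}-1\Big|\lesssim\Big(\frac{D(u,v)}{D(u,w)}\Big)^{\alpha}\qquad\text{if }D(u,v)\le\tfrac12D(u,w).\tag{10}$$

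Indeed, in that case $\sigma d(u,w)\ge1$ and $d(v,w)\ge d(u,w)/2$. So $|Z_\tau(u,w)-Z_\tau(v,w)|\le Cf(\tau d(u,w))$. By Cauchy–Schwarz, $0\preceq Z_\tau\preceq2F_\tau$ and (5), the same difference is at most $C\tau d(u,v)$. Take the geometric mean of these two bounds with exponents $1-\alpha$ and $\alpha$, and integrate over $\tau$. Since $T^\alpha=e$, we have $\int_0^\infty r^\alpha f(r)^{1-\alpha}dr\le CL$, and (10) follows.

The norm of $\Gamma$ may grow like $\log n$, so its resolvent cannot be expanded in a Neumann series. We prove a Harnack inequality instead. The use of cross ratios and of an added distant point follows Frazier, Nazarov and Verbitsky [6], who treat convergent Neumann series.

Add a point $\infty$ with $D(a,\infty)=\max_{V\times V}D$ and $\Gamma(a,\infty)=\sigma/D(a,\infty)$ for all $a\in V$. The triangle inequality for $D$, the first part of (9), and (10) remain valid.

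**Lemma 5** *Let $0\le\lambda\le4$, $w\in V\cup\{\infty\}$, and $g=(I+\lambda\Gamma)^{-1}\Gamma(\cdot,w)\in\mathbb R^V$. Then $0<g\le\Gamma(\cdot,w)$ and $F_\sigma g\lesssim(\varepsilon/\sigma)\,g$.*

*Proof.* The function $\varphi=g/\Gamma(\cdot,w)$ satisfies

$$\varphi(u)=1-\lambda\sum_{a\in V}k(u,a)\varphi(a),\qquad k(u,a)=\frac{\Gamma(u,a)\Gamma(a,w)}{\Gamma(u,w)}.\tag{11}$$

Fix $u\in V$ and put $\rho(a)=D(u,a)D(u,w)/D(a,w)$. Then $1\le\rho(a)\le D(u,a)^2$. We prove two estimates.

The first is

$$\sum_{a:\ r\le\rho(a)<2r}k(u,a)\lesssim\varepsilon\qquad(r\ge1).\tag{12}$$

Let $s=D(u,w)$. Every $a$ lies in one of three ranges.

- If $D(u,a)\le s/2$, then $\rho(a)$ is within a factor 2 of $D(u,a)$, and $k(u,a)\lesssim\sigma/D(u,a)$.
- If $D(a,w)\le s/2$, then $w\in V$, $\rho(a)$ is within a factor 2 of $s^2/D(a,w)$, and $k(u,a)\lesssim\sigma/D(a,w)$.
- Otherwise $s/2<D(u,a)\le3D(a,w)$, and $k(u,a)\lesssim\sigma s/D(u,a)^2$.

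In each range, (12) follows from (9) by summing over dyadic shells.

The second estimate is, for $v,a\in V$,

$$k(u,a)-k(v,a)\lesssim k(u,a)\min\{1,\rho(v)/\rho(a)\}^{\alpha/2}.\tag{13}$$

We may assume $\rho(v)/\rho(a)<1/8$. Let $y\le y'$ be the two numbers $D(u,v)$, $D(a,w)$. Let $z\le z'$ be the two numbers $D(u,a)$, $D(v,w)$. Since $z'\le z+2y'$,

$$\frac{\rho(v)}{\rho(a)}=\frac{yy'}{zz'}\ge\frac{(y/z)^2}{1+2y/z}.$$

Hence $y/z<1/2$ and $(y/z)^2\le2\rho(v)/\rho(a)$. Now

$$\frac{k(v,a)}{k(u,a)}=\frac{\Gamma(v,a)}{\Gamma(u,a)}\cdot\frac{\Gamma(u,w)}{\Gamma(v,w)}=\frac{\Gamma(v,a)}{\Gamma(v,w)}\cdot\frac{\Gamma(u,w)}{\Gamma(u,a)}.$$

Use the first factorization if $y=D(u,v)$, and the second otherwise. Both factors are positive, and by (10) they are at least $1-L^C(y/z)^\alpha$. This gives (13).

Suppose now that $\varphi\ge0$, and let $\varphi^*=\max_a\varphi(a)\rho(a)^{-\alpha/4}$. By (11)–(13),

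$$\varphi(v)-\varphi(u)\lesssim\varepsilon\varphi^*\sum_{j\ge0}2^{j\alpha/4}\min\{1,2^{-j}\rho(v)\}^{\alpha/2}\lesssim\varepsilon\varphi^*\rho(v)^{\alpha/4}.$$

As $C_0$ is large, $\varphi^*\le\varphi(u)+\varphi^*/2$. Thus

$$\varphi(a)\le2\rho(a)^{\alpha/4}\varphi(u)\qquad(a\in V).\tag{14}$$

At $\lambda=0$ we have $\varphi=\mathbf 1$. If some entry vanished for a first value of $\lambda$, then (14) would give $\varphi=0$, contradicting (11). So $\varphi>0$ on $[0,4]$. Hence (14) holds there, and $\varphi\le1$ by (11).

Finally, (5) and $T^\alpha=e$ give $F_\sigma(u,a)\le CD(u,a)^{-1-\alpha}\lesssim\sigma^{-1}\Gamma(u,a)\rho(a)^{-\alpha/2}$. By (14) and (12),

$$(F_\sigma g)(u)\lesssim\frac{g(u)}\sigma\sum_ak(u,a)\rho(a)^{-\alpha/4}\lesssim\frac\varepsilon\sigma\,g(u).\qquad■$$

Define

$$M^{(\lambda)}=\frac Jn+\lambda\Pi\Gamma\Pi\,(I+\lambda\Pi\Gamma\Pi)^{-1}.$$

Then $0\preceq M^{(\lambda)}\preceq I$ and $M^{(\lambda)}\mathbf 1=\mathbf 1$.

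**Corollary 6** *For $0\le\lambda\le4$,*

$$0\le M^{(\lambda)}\lesssim\frac\sigma D+\frac1{R_\sigma},\qquad F_\sigma M^{(\lambda)}\lesssim\frac\varepsilon\sigma M^{(\lambda)},\qquad M^{(\lambda)}\precsim\sigma\Omega_\sigma,\qquad(M^{(\lambda)})^2\le4M^{(\lambda/2)}.$$

*Proof.* Let $z=(I+\lambda\Gamma)^{-1}\mathbf 1$. The formula for the inverse of a compression to $\mathbf 1^\perp$ gives

$$M^{(\lambda)}=\lambda(I+\lambda\Gamma)^{-1}\Gamma+\frac{zz^T}{\mathbf 1^Tz}.$$

Lemma 5 with $w=\infty$ shows $0<z\le1$. So every column of $M^{(\lambda)}$ is a nonnegative combination of vectors $g$ from that lemma. Also $\mathbf 1^Tz\ge n/(1+4\|\Gamma\|)$. Bounding the row sums by (9) gives

$$1+\|\Gamma\|\lesssim1+\ln(n\sigma)\lesssim n/R_\sigma .$$

The first two claims follow.

The third follows from (6), because $M^{(\lambda)}\preceq J/n+4\Pi\Gamma\Pi\preceq8\Gamma+(1+8\|\Gamma\|)J/n$.

For the fourth, comparing eigenvalues shows that $M^{(\lambda/2)}=\sum_{j\ge1}2^{-j}(M^{(\lambda)})^j$. Every term of this series is nonnegative. ■

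### 4.4 The corrected kernels

**Proposition 7** *For $\sigma\ge\sigma_0$ there are PSD matrices $K_\sigma$ with unit diagonal, piecewise continuous in $\sigma$, and matrices $M_\sigma=M_{\sigma_0}+\int_{\sigma_0}^\sigma\kappa(\tau)K_\tau\,d\tau$, such that:*

1. *$K_\sigma\mathbf 1=0$ for $\sigma\le\varepsilon$;*
2. *$M_\sigma\ge J/(2n)$ and $|M_{\sigma_0}-J/n|\le2\int_0^{\sigma_0}\kappa$;*
3. *$|K_\sigma-F_\sigma|\le L^{-2}\sigma^{-1}M_\sigma$;*
4. *$|K_\sigma-F_\sigma|\le L^{-2}\sigma^{-1}e^{-R_\sigma^2/d^2}(1/d+1/R_\sigma)$ off the diagonal.*

*Proof.* Let $\lambda$ be 0 with probability $1/2$, and uniform on $[0,4]$ otherwise. Then $\mathbb E\lambda=1$. For $\Gamma$ admissible at $\sigma$, put $M=\mathbb EM^{(\lambda)}\ge J/(2n)$, and define the linear map

$$\mathcal C(Z)=Z-\mathbb E\big[\lambda(I-M^{(\lambda)})Z(I-M^{(\lambda)})\big]=\mathbb E\big[\lambda(M^{(\lambda)}Z+ZM^{(\lambda)}-M^{(\lambda)}ZM^{(\lambda)})\big].$$

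Let $\|Z\|_\sigma\le1$. The law of $\lambda/2$ is at most twice the law of $\lambda$. So Corollary 6 gives $\mathbb E(M^{(\lambda)})^2\le8M$, and then

$$|\mathcal C(Z)|\lesssim\frac\varepsilon\sigma M\lesssim\varepsilon\Big(\frac1D+\frac1{\sigma R_\sigma}\Big).\tag{15}$$

Since $1\le\sigma R_\sigma\le T$, Lemma 4 and (5) yield

$$|P_\sigma\circ\mathcal C(Z)|\lesssim\frac{\varepsilon}{D\,(1+d/R_\sigma)}\lesssim\varepsilon F_\sigma .$$

By (5) and (9), the row sums of $F_\sigma$ are $\lesssim\varepsilon/\sigma$. Hence $M^{(\lambda)}F_\sigma M^{(\lambda)}\preceq\|F_\sigma\|M^{(\lambda)}\precsim\varepsilon\Omega_\sigma$. Also $|y^TZz|^2\le(y^TF_\sigma y)(z^TF_\sigma z)$ for all $y,z$. With (6), this gives $\pm\mathcal C(Z)\precsim\sqrt\varepsilon\,\Omega_\sigma$. By Lemma 4, $\pm P_\sigma\circ\mathcal C(Z)\precsim\sqrt\varepsilon\,F_\sigma$.

As $C_0$ is large, the map $Z\mapsto P_\sigma\circ\mathcal C(Z)$ has norm at most $1/4$ with respect to $\|\cdot\|_\sigma$. So the equation

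$$Z=F_\sigma+P_\sigma\circ\mathcal C(Z)$$

has a unique solution $Z(\sigma,\Gamma)$, and $\|Z(\sigma,\Gamma)-F_\sigma\|_\sigma\le1/3$.

Now consider the initial value problem

$$\Gamma_{\sigma_0}=\int_0^{\sigma_0}\kappa(\tau)F_\tau\,d\tau,\qquad\frac{d\Gamma_\sigma}{d\sigma}=\kappa(\sigma)Z(\sigma,\Gamma_\sigma).$$

Treat the two sides of $\sigma=T/n$ in turn. Near an admissible pair, the right side is smooth in $\Gamma$ and continuous in $\sigma$, so a local solution exists. It stays admissible for a short time, because $1/3<1/2$. Its derivative is bounded, and admissibility passes to the right endpoint of an interval. Hence an admissible solution exists on all of $[\sigma_0,\varepsilon]$.

On this interval let $M_\sigma$ be the matrix $M$ belonging to $\Gamma_\sigma$. With $Z=Z(\sigma,\Gamma_\sigma)\succeq0$, put

$$K_\sigma=\mathbb E\big[\lambda(I-M^{(\lambda)})Z(I-M^{(\lambda)})\big]=F_\sigma-(J-P_\sigma)\circ\mathcal C(Z).$$

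The first form shows that $K_\sigma\succeq0$ and $K_\sigma\mathbf 1=0$. Differentiating the resolvent gives $dM_\sigma/d\sigma=\kappa K_\sigma$. The second form, with (15) and Lemma 4, gives the unit diagonal and properties 3 and 4.

Moreover, $0\preceq M_{\sigma_0}-J/n\preceq\Pi\Gamma_{\sigma_0}\Pi$, and the diagonal entries of $\Pi F_\tau\Pi$ are at most 2. This gives property 2.

For $\sigma>\varepsilon$ take $K_\sigma=F_\sigma$. The entries of $M_\sigma$ then increase, so properties 2–4 persist. ■

## 5 The upper bound on the gain

### 5.1 Densities on the circle

Put $\Phi(0)=J$, and for $\theta\in\Theta\setminus\{0\}$ put

$$\Phi(\theta)=\int_{\sigma_0}^\infty K_\sigma\,\psi(\theta/\sigma)\,\frac{d\sigma}\sigma .$$

This is an average of the $K_\sigma$ with $|\theta|/3\le\sigma\le|\theta|$. So $\Phi(\theta)$ is PSD with unit diagonal, and $\Phi(\theta)\mathbf 1=0$ for $0<|\theta|\le\varepsilon$. For $u\ne w$ and real $t$, let

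$$\mu_{uw}(t)=\frac1n\sum_{\theta\in\Theta}\Phi(\theta)(u,w)\,e^{\mathrm i\theta t}=\frac1n+\int_{\sigma_0}^\infty K_\sigma(u,w)W_\sigma(t)\,d\sigma .$$

The series converges absolutely by (5). Call the pair $u,w$ *far* if $d(u,w)\ge n$.

**Lemma 8** *The function $\mu_{uw}$ is a probability density on $[-n/2,n/2]$. Its $q$-th moment is at most $(C\sqrt q\,d(u,w))^q$. For a far pair, $\mu_{uw}\ge c/n$.*

*Proof.* We drop $u,w$ from the notation, so that $d$, $K_\sigma$, $F_\sigma$ and $M_\sigma$ are numbers. The integral of $\mu$ is 1.

Let $\mu^F$ be defined like $\mu$, with $F_\sigma$ in place of $K_\sigma$. Comparing Fourier coefficients shows that $\mu^F$ is the density of $\sqrt2\,d\,\xi N/\zeta$ modulo $n$. Here $\xi$ has density $\nu$, $N$ is standard normal, $\zeta\in[1,3]$ has density $\psi(x)/x$, and the three are independent. Before reduction modulo $n$ the density is

$$\mathbb E\Big[\frac\zeta{2\sqrt\pi\,\xi d}\exp\Big(-\frac{t^2\zeta^2}{4\xi^2d^2}\Big)\Big].$$

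The range $\frac34\le\xi\le1$ contributes at least $(c/d)e^{-4t^2/d^2}$. Summing over the translates of $t$ by $n\mathbb Z$ gives the first bound below. The range $\xi\ge\max\{1,|t|/d\}$ gives the second. For $|t|\le n/2$,

$$\mu^F(t)\ge c\Big(\frac1d+\frac1n\Big)e^{-n^2/d^2},\qquad\mu^F(t)\ge\frac c{qd}\min\{1,d/|t|\}^{2q}.\tag{16}$$

*Case (i): $|t|\ge d/\sqrt T$.* We estimate $\int|K_\sigma-F_\sigma|\,|W_\sigma(t)|\,d\sigma$ by property 4 and (7). The range $\sigma\le T/n$ contributes at most $CL^{-1}(1/d+1/n)e^{-n^2/d^2}$. With $x=T/(\sigma d)$, the rest contributes at most

$$\frac C{L^2d}\Big(\frac{4qd}{T|t|}\Big)^{2q}\int_0^\infty e^{-x^2}(x^{2q-1}+x^{2q-2})\,dx\le\frac C{L^2qd}\Big(\frac d{\sqrt T\,|t|}\Big)^{2q}.$$

Here we used that the integral is at most $q^{q-1}$ and that $\sqrt T=4q^{3/2}$. As $q_0$ is large, (16) gives

$$\tfrac12\mu^F(t)\le\mu(t)\le\tfrac32\mu^F(t).\tag{17}$$

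*Case (ii): $0<|t|<d/\sqrt T$.* Put $s=1/|t|\ge\sigma_0$. By property 3, with $\delta=CL^{-2}$,

$$\frac d{d\sigma}\big(\sigma^\delta M_\sigma\big)\ge\sigma^\delta\kappa(\sigma)F_\sigma\ge0.\tag{18}$$

We claim that $\sigma F_\sigma\le(C/L)M_\sigma$ for $\sigma\ge s$. Note that $\sigma d\ge\sqrt T$.

- If $\sigma\le T^{1/4}\sigma_0$, then $\sigma F_\sigma\le CT^{-1/4}/n$ by (5), and property 2 applies.
- Otherwise, (5) gives $\tau F_\tau\ge c\,\sigma F_\sigma$ for $T^{-1/4}\sigma\le\tau\le\sigma$. Integrating (18) over this range gives $M_\sigma\ge cL\sigma F_\sigma$.

For $\sigma\ge s$, the claim and property 3 give $|K_\sigma|\le(C/L)M_\sigma/\sigma$. In particular $M_\sigma/\sigma$ is nonincreasing there. For $\sigma\le s$ we have $M_\sigma\le(s/\sigma)M_s$ by (18), and $F_\sigma\le C(s/\sigma)^2F_s$ by (5). Therefore

$$|K_\sigma|\le\frac CL\,\frac{M_s}s\,\max\{1,s/\sigma\}^2\qquad(\sigma\ge\sigma_0).$$

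Now

$$\mu(t)-M_s=\Big(\frac1n-M_{\sigma_0}\Big)-\int_{\sigma_0}^sK_\sigma\frac{e^{-n\sigma}}8\,d\sigma+\int_{\sigma_0}^sK_\sigma\big(W_\sigma(t)-W_\sigma(0)\big)d\sigma+\int_s^\infty K_\sigma W_\sigma(t)\,d\sigma .$$

By property 2 and $|K_\sigma|\le1$, the first two terms together have absolute value at most $1/(4n)\le M_s/2$. By (7), the last two have absolute value at most $(C/L)M_s\le M_s/4$. So $\mu(t)\ge1/(8n)$, and by continuity this holds at $t=0$ as well.

Thus $\mu\ge0$, and (16) gives $\mu\ge c/n$ for far pairs. By (17), the $q$-th moment is at most $d^q+\frac32\mathbb E(\sqrt2\,d\,\xi N)^q$. Finally, $\mathbb E\xi^q\le C$ and $\mathbb EN^q\le q^{q/2}$. ■

### 5.2 From densities to a cyclic solution

**Proposition 9** *There is an absolute constant $C_1\ge1$ such that for every $\ell\ge(q+2)/\varepsilon$ some cyclic solution satisfies:*

1. *$\sum_t|t|^qX_t(u,w)\le(C_1\sqrt q\,\max\{d(u,w),\ell\})^q$ for all $u,w$;*
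2. *$X_t(u,w)\ge c/n$ for far pairs and $t\ne0$;*
3. *$\hat X(\theta)\succeq c\min\{1,\theta^2\ell^2/q^2\}\,\Pi$ for $\theta\in\Theta$, $|\theta|\le\pi$.*

*Proof.* Let $h$ be the probability density on $\mathbb R$ proportional to $(\sin(t/\ell)/t)^{q+2}$. Then $0\le\hat h\le1$, and $\hat h(\theta)=0$ for $|\theta|\ge\theta_1:=(q+2)/\ell$. Note that $\theta_1\le\varepsilon$ and $h(0)\le\theta_1/\pi$. Poisson summation gives, for real $x$,

$$\sum_{t\in\mathbb Z}h(t-x)=1,\qquad\sum_{t\in\mathbb Z}|t-x|^qh(t-x)\le h(0)\,\ell^q\sum_{t\in\mathbb Z}\frac{\sin^2((t-x)/\ell)}{((t-x)/\ell)^2}\le(q+2)\ell^q.\tag{19}$$

Let $h_n(t)=\sum_jh(t+jn)$. Then $h_n(0)\le1/n+\theta_1/\pi<1$. For $t\in\mathbb Z_n$ put

$$B_t=\frac1n\sum_{\theta\in\Theta}\hat h(\theta)\Phi(\theta)e^{\mathrm i\theta t},\qquad X_t=B_t+\frac{\delta_{t0}-h_n(t)}{1-h_n(0)}\,(I-B_0),$$

where $\delta_{t0}$ is the Kronecker delta.

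The diagonal entries of $B_t$ equal $h_n(t)$. Its other entries are the circular convolutions $(\mu_{uw}*h_n)(t)$. So $B_t\ge0$, and its entries on far pairs are at least $c/n$. Since $\theta_1\le\varepsilon$, we also have $B_t\mathbf 1=\mathbf 1$ and $\sum_tB_t=J$.

Thus $X_0=I$ and $\sum_tX_t=J$. For $t\ne0$ the diagonal of $X_t$ vanishes, and for $u\ne w$,

$$B_t(u,w)\le X_t(u,w)\le B_t(u,w)+h_n(t).$$

This gives nonnegativity and property 2. Property 1 follows from Lemma 8, (19) and Minkowski's inequality.

The matrix $I-B_0$ is the Laplacian of nonnegative weights that are at least $c/n$ on far pairs. By (4), the graph of the other pairs has maximum degree at most $\varepsilon n$. Hence $I-B_0\succeq c(1-2\varepsilon)\Pi$. For $|\theta|\le\pi$,

$$\hat X(\theta)=\hat h(\theta)\Phi(\theta)+\frac{1-\hat h(\theta)}{1-h_n(0)}(I-B_0)\succeq c\,(1-\hat h(\theta))\,\Pi .$$

For $\theta\ne0$ take $j=\lceil\theta_1/|\theta|\rceil$. Then $1=1-\hat h(j\theta)\le j^2(1-\hat h(\theta))$, which gives property 3. ■

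### 5.3 Removing the tails on the edges

We now prove the second inequality of Theorem 1. Let the $x_u$ attain $\beta$, and let $q$ be the least even integer with $q\ge q_0+2\log_2\Delta$. Put

$$\ell=\max\Big\{\frac{q+2}\varepsilon,\ \max_{uw\in E}d(u,w)\Big\},\qquad b=\lceil2C_1\sqrt q\,\ell\rceil .$$

We show that $\mathrm{bw}_{ZKRW}\le2b$. This is clear if $n\le2b$, so assume $n>2b$. Then $n\ge2/\varepsilon$, and no edge is a far pair.

Take the solution of Proposition 9. For every edge $uw$, property 1 gives

$$\sum_{|t|>b}X_t(u,w)\le2^{-q},\qquad\sum_{|t|>b}t^2X_t(u,w)\le2^{-q}b^2 .$$

On every edge, move this mass in equal parts to $t=1$ and $t=-1$. Let $S_t$ be the resulting change in $X_t$. Then $S_0=0$, $\sum_tS_t=0$ and $|S_t|\le2^{-q}$. Moreover,

$$|\hat S(\theta)|=\Big|\sum_t(\cos\theta t-1)S_t\Big|\le4\cdot2^{-q}\min\{1,\theta^2b^2\}.$$

We restore the row sums using the far pairs. Given $y\in\mathbb R^V$, consider the matrix with entry $(y_u+y_w)/n$ on each far pair and zero elsewhere. By (4), its vector of row sums differs from $(I+J/n)y$ by at most $2\varepsilon\|y\|_\infty$ in each coordinate. The inverse of $I+J/n$ has norm at most $3/2$ on $\ell_\infty$. So there is a linear map $\mathcal L$ from vectors to symmetric matrices supported on far pairs, with

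$$\mathcal L(r)\mathbf 1=r,\qquad|\mathcal L(r)|\le C\|r\|_\infty/n .$$

Put $X'_t=X_t+S_t-\mathcal L(S_t\mathbf 1)$. Then $X_0'=I$ and $\sum_tX'_t=J$. Since $\Delta2^{-q}\le2^{-q/2}$ and $q_0$ is large, property 2 gives $X'_t\ge0$.

The symmetric matrix $\hat X'(\theta)-\hat X(\theta)$ annihilates $\mathbf 1$. Bounding its absolute row sums shows that its norm is at most

$$C\Delta2^{-q}\min\{1,\theta^2b^2\}\le Cq^32^{-q/2}\min\{1,\theta^2\ell^2/q^2\}.$$

By property 3, $\hat X'(\theta)\succeq0$. So $X'$ is a cyclic solution that vanishes on the edges for $|t|>b$. Lemma 3 gives $\mathrm{bw}_{ZKRW}\le2b$.

It remains to bound $b$. By (1) we have $\Delta+1\le4\sqrt\beta$, so $q=O(\sqrt\beta)$ and $\ell=O(\sqrt\beta/\varepsilon)$. Hence $b=O(\sqrt q\,L^{C_0}\sqrt\beta)$, where $q=O(\Lambda)$ and $L=O(\ln\Lambda)$. This completes the proof of Theorem 1.

When the objective is a sum of squares, the tails need not be removed and the degree plays no role.

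**Corollary 10** *There is an absolute constant $C$ such that, for all weights $a_{uw}\ge0$,*

$$\min_{x\text{ satisfies }(1)}\sum_{u,w}a_{uw}\|x_u-x_w\|^2\le\min_{Y\in\mathcal Y}\sum_{u,w,i,j}a_{uw}(i-j)^2Y_{iu,jw}\le C\min_{x\text{ satisfies }(1)}\sum_{u,w}a_{uw}\|x_u-x_w\|^2 .$$

*Proof.* For the first inequality, argue as in Section 3.1 with $x_u=\sum_ii\,v_{iu}$.

For the second, let $q$ be the least even integer with $q\ge q_0$, and let $\ell=(q+2)/\varepsilon$. Both are constants, and $\|x_u-x_w\|^2\ge1/2$ for $u\ne w$ by (1). If $n\ge2/\varepsilon$, then Proposition 9, Jensen's inequality and Lemma 3 give $Y\in\mathcal Y$ with

$$\sum_{i,j}(i-j)^2Y_{iu,jw}\le C\|x_u-x_w\|^2\qquad\text{for all }u,w .$$

If $n<2/\varepsilon$, the matrix $Y$ of any numbering has this property. ■

## 6 Conclusion and summary

The domination of $\mathrm{bw}_{BKRV}$ observed numerically in [11] holds for all graphs. On graphs of bounded degree, however, passing from the spreading relaxation of order $n$ to the QAP relaxation of order $n^2$ gains only a constant factor. For maximum degree $\Delta$ the largest gain is $\sqrt{\log\Delta}$, up to a power of $\log\log\Delta$.

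We do not know whether that power can be removed. Our feasible points give each vertex a uniformly distributed label, so they do not bound $\mathrm{bw}_{dKS}$ from above. Whether the upper bound of Theorem 1 holds for $\mathrm{bw}_{dKS}$ remains open.
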